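\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\widetilde h}
\newcommand{\est}{\widehat\rho}

\title{Clustering a Growing Graph without a Gap Assumption\\ in Subpolynomial Amortised Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the clustering of an unweighted graph that grows through $m$ edge insertions, each of which may bring new vertices. Let $\rho(k)$ be the least value for which the current graph has $k$ disjoint sets of conductance at most $\rho(k)$. With no assumption on the cluster structure, we give a randomised algorithm of amortised update time $m^{o(1)}$ that maintains an $O(\log^3 m)$-approximation of $\rho(k)$, and an implicit representation of $k$ clusters attaining it. This holds for all $k$ at once and against an adaptive adversary. For fixed $\eps>0$, the ratio improves to $1+\eps$ at every time when $\rho(k+1)>C\eps^{-3}\log^3 m\cdot\rho(k)$. A cluster can be listed in $m^{o(1)}$ time per unit of its volume. Membership queries take $O(\log m)$ time, and are correct up to an arbitrarily small fixed fraction of each cluster's volume. To our knowledge, even for $k=2$, no earlier algorithm combines a polylogarithmic ratio with subpolynomial update time.
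\end{abstract}

\section{Introduction}

Graph clustering asks for $k$ disjoint vertex sets, each of which sends only a small fraction of its edges to the rest of the graph. This fraction is the conductance of the set. The best achievable bound on all $k$ conductances is the $k$-way expansion $\rho(k)$, and a large jump from $\rho(k)$ to $\rho(k+1)$ indicates that $k$ is a natural number of clusters.

Laenen and Sun~\cite{LS24} proposed to study this problem on a graph that grows by edges and vertices, so that both the clusters and their number change. Their algorithm has amortised update time $O(1)$ and amortised query time $n/\poly\log n$ on $n$ vertices. It rests on a \emph{dynamic gap assumption}: after every polylogarithmic number of insertions, the graph must again consist of polylogarithmically many clusters of low conductance, and the next Laplacian eigenvalue must be $\Omega(1)$. This excludes clusters that mix slowly, such as pieces of a mesh. It also excludes the merging of two large clusters, which leaves the graph without a gap for a long time.

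We ask whether a growing graph can be clustered with no such assumption. Two things make this difficult. First, $\rho(k)$ is not monotone, since insertions create clusters as well as destroy them. Secondly, a cluster of conductance $\phi$ can be destroyed by adding about a $\phi$ fraction of its volume in new edges. Recomputing it each time costs $1/\phi$ per update, and $\phi$ may be polynomially small. Our result has no dependence on $\phi$ or on $k$.

\begin{theorem}[Informal statement of Theorem~\ref{thm:main}]
Fix $\eps,\eta\in(0,1)$, and let an unweighted graph be built by $m$ edge insertions, which may introduce new vertices. There is a randomised algorithm with amortised update time $m^{o(1)}$ for which, with high probability and against an adaptive adversary, the following hold at all times and for all $k$.
\begin{itemize}
\item It maintains an estimate $\est(k)=O(\log^3m)\cdot\rho(k)$, and implicitly maintains $k$ disjoint clusters of conductance at most $\est(k)$.
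\item If currently $\rho(k+1)>C\eps^{-3}\log^3m\cdot\rho(k)$, for an absolute constant $C$, then $\est(k)\le(1+\eps)\rho(k)$. Moreover, every optimal cluster is recovered up to an $O(\rho(k)/\rho(k+1)+\eta)$ fraction of its volume.
\item A cluster $T$ can be listed in $\vol(T)\cdot m^{o(1)}$ time. The value $\est(k)$ and the label of a vertex are returned in $O(\log m)$ time. The vertices carrying the label of $T$ form a superset of $T$ of volume at most $(1+\eta)\vol(T)$.
\end{itemize}
\end{theorem}

The first item involves no promise and no additive error. In particular, it locates every sufficiently large polylogarithmic gap in the sequence $\rho(1),\rho(2),\ldots$, and so tracks the number of clusters. The hypothesis of the second item concerns the current graph only. It follows from a sufficiently large polylogarithmic spectral gap, and it allows arbitrarily small eigenvalues and arbitrarily unbalanced clusters.

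The result has limits. It covers neither deletions nor general edge weights, and the $O(\log m)$-time labels are only approximate. Its update time is larger than the constant obtained in~\cite{LS24} under their assumption. The $m^{o(1)}$ factor comes from a data structure of theoretical interest, and we report no experiments.

\subsection{Overview of the Algorithm}

The first component maintains a \emph{smoothing}. Mass is placed on the vertices and spreads as evenly as it can, subject to each edge carrying at most $U$ units. The regions where it stays concentrated are sets of low conductance. We maintain the resulting density at every vertex, up to a small additive error, in $m^{o(1)}$ amortised time per edge insertion or unit change of mass. The bound does not depend on $U$.

The second component runs once for each scale $\phi$, and keeps a collection of \emph{seeds}. A seed is a $\phi$-expander when it is created, and later insertions cannot remove the edges that make it one. A local smoothing of the seed's mass finds a cluster around it, and the seed dies when this fails. One global smoothing holds the volume that no live seed accounts for. Where this volume concentrates, we cut the region out and decompose it into new seeds.

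Every set of conductance at most $\phi/4$ contains most of some live seed, and the clusters around different seeds are disjoint. These two facts give the approximation ratio. The main remaining task is to bound the work, since a region might be rebuilt again and again. An entropy argument, which groups vertices by the seeds they will join in the future, shows that all seeds ever created at one scale have total volume $O(m\log m)$ for fixed $\eps$.

\subsection{Related work}

Most work on dynamic spectral clustering follows the movement of eigenvectors~\cite{DGC14,MLV18,EKKT26}. The closest in aim to ours is~\cite{LS24}, from which we take the model and the objective. Static spectral clustering is analysed under a spectral gap in~\cite{PSZ17,MS22}, and the weaker gap between $\rho(k)$ and $\rho(k+1)$ is studied in~\cite{OT14}.

For $k=2$ our objective is the conductance of the graph. The expander hierarchy~\cite{GRST21} approximates it within $n^{o(1)}$ in $n^{o(1)}$ update time. For sparsest cut, Goranci et al.~\cite{GHKMZ26} obtain a polylogarithmic ratio in $n^{c}$ update time against an oblivious adversary, for any constant $c>0$; the exponent of the logarithm grows as $c$ decreases. Both structures also handle deletions. Both lose a factor at each level of a hierarchy, so their ratios are superpolylogarithmic when the update time is subpolynomial.

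Subpolynomial update time is known for incremental approximate maximum flow and other monotone flow problems~\cite{BCK24,CKLMP24}. We use the min-ratio cycle solver of~\cite{CKLMP24}, and our descent procedure follows the $\ell_1$ interior point method of~\cite{CKLPPS22,BLS23}. Smoothing is total variation denoising~\cite{ROF92} on a graph, whose link with parametric cuts is classical~\cite{CD09}. Finding a cluster near a seed by flows goes back to~\cite{AL08,OZ14}, and our disjointness argument is the one used for isolating cuts~\cite{DJPSY94}. Placing mass $1/\phi$ at a lost edge is borrowed from expander pruning~\cite{SW19}. Our entropy argument is inspired by the cut-matching game of~\cite{KKOV07}.

\section{Preliminaries}

\subsection{Notation}

Graphs are undirected and unweighted. They may have parallel edges, but have no loops or isolated vertices. For $X\subseteq V$, let $\vol_G(X)=\sum_{v\in X}\deg_G(v)$, and let $\partial_G(X)$ be the number of edges leaving $X$. For disjoint $X,Y$, let $e_G(X,Y)$ be the number of edges between them. We drop the subscript when the graph is clear, and write $a(X)=\sum_{v\in X}a(v)$ for a function $a$ on vertices. For nonempty $X$ and $1\le k\le|V|$, define
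\[
\Phi(X)\triangleq\frac{\partial(X)}{\vol(X)},\qquad
\rho(k)\triangleq\min_{\substack{S_1,\ldots,S_k\\ \text{disjoint, nonempty}}}\ \max_{1\le i\le k}\Phi(S_i).
\]
This is the definition of~\cite{LOT14}. Remark~\ref{rem:partition} treats the version with partitions used in~\cite{LS24}. In a graph with at most $m$ edges, every conductance is either $0$ or in $[1/(2m),1]$.

\subsection{Algorithmic Tools}

We use three known results. The first is that an exact maximum flow on $M$ edges with integer capacities at most $W\ge2$ can be computed deterministically in $M^{1+o(1)}\poly\log W$ time~\cite{BCK23}. The second is expander decomposition. As usual, we run it with its logarithmic parameters set according to the global size $m$.

\begin{lemma}[{\cite[Theorem 3.2]{ADK25}}]\label{lem:ed}
For each constant $c$ there is $\beta=O(\log^2m)$, $\beta\ge1$, with the following property. Given a graph $G$ with at most $m$ edges, a set $Z\subseteq V$ and $\phi>0$, one can partition $Z$ in $\vol_G(Z)\poly\log m$ time so that, with probability at least $1-m^{-c}$:
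\begin{enumerate}
\item $e_G(Y,A\setminus Y)\ge\phi\,\vol_G(Y)$ for every part $A$ and every $Y\subseteq A$ with $\vol_G(Y)\le\vol_G(A)/2$;
\item $\sum_Ae_G(A,Z\setminus A)\le\beta\phi\,\vol_G(Z)$.
\end{enumerate}
\end{lemma}

The third is the min-ratio cycle solver. Circulations may be negative on an arc, and time counts arithmetic operations.

\begin{lemma}[{\cite[Section 3]{CKLMP24}}]\label{lem:solver}
There are $\kappa=M^{o(1)}$ and a deterministic data structure as follows. It holds a directed graph with $O(M)$ vertices and arcs, gradients $g_e$, lengths $\ell_e>0$, parameters $q,\xi>0$, and a circulation $f$ that is initially zero. All numbers, and the inverses of $\ell_e,q,\xi$, are polynomially bounded in $M$. It supports inserting an arc with zero flow, updating an arc's gradient and length, and an operation $\mathsf{Step}$ that does one of two things:
\begin{enumerate}
\item it certifies that $\langle g,\Delta\rangle\ge-\kappa q\sum_e\ell_e|\Delta_e|$ for every circulation $\Delta$; or
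\item it adds to $f$ a circulation $\Delta$ with $\langle g,\Delta\rangle=-q\xi$ and $\sum_e\ell_e|\Delta_e|\le\xi$, and reports some arcs together with their flows.
\end{enumerate}
Let $\bar f_e$ be the flow last reported on $e$, or $0$ if there is none. Provided lengths are changed only on arcs just reported, $\ell_e|f_e-\bar f_e|\le\xi$ holds between operations. Any $t$ operations take $(M+t)M^{o(1)}$ time, and $s$ calls to $\mathsf{Step}$ report at most $sM^{o(1)}$ arcs in total.
\end{lemma}

\subsection{Model for Dynamic Graph Clustering}

The graph $G=(V,E)$ starts empty and receives at most $m\ge2$ edges, one at a time. A vertex appears with its first edge, and an initial graph is handled by inserting its edges. We assume that $m$ is known; otherwise one restarts whenever the number of edges doubles. The adversary may choose each edge after seeing the entire state of the algorithm. Nothing is assumed about the graphs that arise.

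\section{Dynamic Smoothing}\label{sec:smooth}

\begin{definition}[Smoothing]
Let $H$ be a graph, $a:V(H)\to\mathbb Z_{\ge0}$ a \emph{mass}, and $U\ge1$ a \emph{capacity}. For a flow $f$ on $H$, let $\out_f(v)$ be the net flow out of $v$, and put $h_f(v)=(a(v)-\out_f(v))/\deg(v)$. Let $f^*$ minimise the \emph{energy} $\frac12\sum_v\deg(v)h_f(v)^2$ subject to $|f_e|\le U$ on every edge. The \emph{heights} are $h\triangleq h_{f^*}$, which are unique by strict convexity. We write
\[
L_\theta\triangleq\{v:h(v)>\theta\},\qquad \gain_\theta(X)\triangleq a(X)-U\partial(X)-\theta\,\vol(X).
\]
\end{definition}

The following facts are standard. They are proved, with the other results of this section, in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:levels}
The set $L_\theta$ maximises $\gain_\theta$, and every maximiser contains $L_\theta$. In particular, $\gain_\theta(L_\theta)>0$ if $L_\theta\ne\emptyset$. Moreover $h\ge0$, and
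\begin{equation}\label{eq:max}
\max_vh(v)=\max_{X\ne\emptyset}\frac{a(X)-U\partial(X)}{\vol(X)}.
\end{equation}
\end{lemma}

By \eqref{eq:max}, inserting an edge or removing mass does not increase $\max h$, and adding one unit of mass increases it by at most $1$. New vertices start with no mass.

\subsection{Maintaining the Heights}

\begin{theorem}\label{thm:smooth}
Let $U\ge1$, $\delta\in(0,1)$ and $M$ be given. Starting from the empty graph, consider at most $M$ operations, each of which inserts an edge, or adds or removes one unit of mass. Suppose that $\max h\le2$ after every operation. A deterministic algorithm explicitly maintains a vector $\hh$ with $\|\hh-h\|_\infty\le\delta$ in total time $M^{1+o(1)}\poly(1/\delta)$.
\end{theorem}

The level sets of $\hh$ may have much larger boundary than those of $h$, but they tell us where to look. Fix $\eta\in[1/m,1)$ and $\zeta$ such that $1/\zeta$ is an integer between $40$ and $40m$. From now on, all smoothings have at most $m$ edges and use accuracy
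\[
\delta\triangleq\frac{\zeta}{2J+1},\qquad\text{where }J\triangleq\lceil2\ln(2m)/\eta\rceil .
\]
Their capacities are polynomially bounded multiples of $\zeta$. Each is given a \emph{base} $b\in\{\zeta,1/2\}$, and we say that it \emph{fires} if $\max\hh>b+\zeta$.

\begin{lemma}\label{lem:extract}
If a smoothing does not fire, then $a(X)\le U\partial(X)+(b+2\zeta)\vol(X)$ for all $X$. If it fires, we can find in $O(J\log m)$ time a value $\theta\ge b+2\delta$ such that $T\triangleq L_\theta$ and $P\triangleq\{\hh>\theta-\delta\}$ satisfy
\[
\emptyset\ne T\subseteq P\subseteq\{\hh>b+\delta\}\subseteq L_b,\qquad\vol(P)\le(1+\eta)\vol(T).
\]
Given $\theta$, the set $T$ can be listed in $\vol(T)\cdot m^{o(1)}$ time.
\end{lemma}

\subsection{Construction of Trackers}

We need many smoothings at once, so each must read only a small part of $G$. A \emph{tracker} is created for a set $A$ and a capacity $U$. Let $G_A$ be the graph at that moment, and let $w_A(v)\triangleq\deg_{G_A}(v)$ for $v\in A$. The tracker has a set $R\subseteq A$, initially $A$, from which vertices may later be \emph{withdrawn}. Its mass is $w_A$ on $R$ and zero elsewhere.

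The tracker maintains a smoothing of base $1/2$ on a subgraph $H$ of $G$. Initially $H$ consists of the edges incident to $A$. The mass is therefore at most the degree in $H$, so $h\le1$. Call $v$ \emph{active} if $\hh(v)>1/3$. After creation, and after every change to $G$ or $R$, the tracker repeats the following for as long as it can: if an active vertex has an edge of $G$ that is missing from $H$, insert one such edge into $H$.

\begin{lemma}\label{lem:tracker}
Trackers have the following properties.
\begin{enumerate}
\item[(T1)] The total time spent on a tracker for $A$ is $w_A(A)\cdot m^{o(1)}\poly(1/\delta)$, however many edges $G$ receives.
\item[(T2)] If it does not fire, then $w_A(X\cap R)\le U\partial_G(X)+(1/2+2\zeta)\vol_G(X)$ for all $X$. With this $R$ fixed, the same holds in every later graph.
\item[(T3)] If it fires, its sets $T\subseteq P$ satisfy $\Phi_G(T)<1/(2U)$ and $\vol_G(P)\le(1+\eta)\vol_G(T)$.
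\item[(T4)] Two trackers with the same capacity and disjoint sets $R$ have disjoint sets $L_{1/2}$.
\end{enumerate}
\end{lemma}

\section{Dynamic Clustering Algorithm}\label{sec:alg}

Section~\ref{sec:seeds} describes the algorithm at a single scale, and Section~\ref{sec:props} states its properties. Section~\ref{sec:main} combines the scales.

\subsection{Construction and Update of Seeds}\label{sec:seeds}

Let $\Lambda\triangleq\lceil32\ln(2m)/\zeta\rceil$, and let $K$ be the least power of two with $K\ge128\Lambda\beta/\zeta$. Thus $K=O(\zeta^{-2}\log^3m)$. Let $j$ range over $0,\ldots,\lceil\log_2(2m)\rceil$. The \emph{scales} are the numbers $\phi=1/(K2^j)$, and the capacities are
\[
\mathcal U\triangleq\{2^j(1+i\zeta):0\le i<1/\zeta\}.
\]
Fix a scale $\phi$, and put $U_\phi\triangleq1/(K\phi)\in\mathcal U$. The algorithm keeps two kinds of object.

\emph{Seeds.} A seed is a vertex set $A$, which is fixed at its creation together with $G_A$ and $w_A$. Seeds created at different moments are regarded as different. The \emph{owner} of a vertex is the most recent seed containing it, if there is one, and $R_A$ is the set of vertices owned by $A$. A seed is \emph{live} until it is killed. For each $U\in\mathcal U$, a live seed has a tracker of capacity $U$ with $R=R_A$.

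\emph{Charges.} Every vertex has an integer charge $c(v)$, initially zero. The \emph{detector} is a smoothing on the whole of $G$, with capacity $2/\phi$ and base $\zeta$. A new unit of charge first waits in a queue, and is later loaded into the detector as a unit of mass. A unit is loaded only when the detector does not fire. Hence its heights never exceed $1+3\zeta$, and Theorem~\ref{thm:smooth} applies.

Algorithms~\ref{alg:carve} and~\ref{alg:update} give the update procedure.

\begin{algorithm}[ht]
\caption{$\mathsf{Carve}(Z)$}\label{alg:carve}
\begin{algorithmic}[1]
\STATE Remove all charge, loaded or waiting, from the vertices of $Z$.
\STATE For each edge $\{u,v\}$ with $u\in Z$ and $v\notin Z$, add $1/\phi$ units of charge to $v$.
\STATE Withdraw the vertices of $Z$ from the trackers of their live owners.
\STATE Partition $Z$ by Lemma~\ref{lem:ed}. Make each part a live seed and create its trackers.
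\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\mathsf{Update}(e)$}\label{alg:update}
\begin{algorithmic}[1]
\STATE Insert $e$ into $G$ and into the detector, and update the trackers.
\STATE Add one unit of charge to each endpoint of $e$.
\LOOP
\IF{some live seed $A$ has a tracker of capacity $U_\phi$ that does not fire}
\STATE Kill $A$: add $w_A(v)$ units of charge to each $v\in R_A$, and discard the trackers of $A$.
\ELSIF{the detector fires}
\STATE List the level set $Z=L_\theta$ given by Lemma~\ref{lem:extract}, and run $\mathsf{Carve}(Z)$.
\ELSIF{some charge is waiting}
\STATE Load one unit.
\ELSE
\STATE \textbf{Return}
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Properties of the Seeds}\label{sec:props}

The lemmas below are proved in Appendix~\ref{app:alg}. The first two assume that all calls to Lemma~\ref{lem:ed} so far have succeeded. Say that a set $X$ \emph{captures} a live seed $A$ if $w_A(X\cap R_A)>w_A(A)/2$. Disjoint sets cannot capture the same seed.

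\begin{lemma}\label{lem:capture}
When $\mathsf{Update}$ returns, every $X\subseteq V$ satisfies
\[
\sum_{A\text{ captured by }X}w_A(X\cap R_A)\ \ge\ (1-3\zeta)\vol(X)-\frac{3\,\partial(X)}{\phi}.
\]
In particular, every set of conductance at most $\phi/4$ captures a live seed.
\end{lemma}

A seed may die as soon as it is created, so even termination needs an argument. The next lemma bounds the total work.

\begin{lemma}\label{lem:size}
At every moment, the seeds created so far satisfy $\sum_Aw_A(A)\le96\,m\ln(2m)/\zeta$, and the total charge created is $O(m\log m/\zeta)$.
\end{lemma}

Finally, a gap makes the clusters essentially unique, with no loss in $k$.

\begin{lemma}\label{lem:unique}
Let $k<|V|$. Let $S_1,\ldots,S_k$ and $T_1,\ldots,T_k$ be two families of disjoint nonempty sets of conductance at most $\psi$. Suppose that $\lambda\triangleq\rho(k+1)$ is positive and at least $16\psi$. Then, after renumbering, $\vol(T_i)\le2\vol(S_i)$ and $\vol(S_i\triangle T_i)\le24(\psi/\lambda)\vol(S_i)$ for all $i$.
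\end{lemma}

\subsection{Main Algorithm}\label{sec:main}

\emph{Update stage.} We run Algorithm~\ref{alg:update} at every scale, for each of the two values $\zeta=1/40$ and $\zeta=1/\lceil40/\eps\rceil$. Each choice of $\zeta$, $\phi$ and $U\in\mathcal U$ defines a \emph{family}, consisting of the firing trackers of capacity $U$ in that run.

\emph{Query stage.} Given $k$, take a family with at least $k$ members whose capacity $U$ is as large as possible, breaking ties in a fixed way. Let $T_i\subseteq P_i$ be the sets of its first $k$ trackers. Put $\est(k)=1/(2U)$ if $U<m$, and $\est(k)=0$ otherwise. If there is no such family, put $\est(k)=1$, and let $T_i=P_i$ consist of the $i$th vertex to have arrived.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds for $\eps,\eta\in[1/m,1)$. Let an adaptive adversary build an unweighted graph by $m$ edge insertions. With high probability, the algorithm has total update time $m^{1+o(1)}\poly(1/\eps,1/\eta)$, and after every insertion, for every $1\le k\le|V|$:
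\begin{enumerate}
\item[(a)] $\rho(k)\le\max_i\Phi(T_i)\le\est(k)\le C\log^3m\cdot\rho(k)$.
\item[(b)] The sets $P_1,\ldots,P_k$ are disjoint, $\emptyset\neq T_i\subseteq P_i$, and $\vol(P_i)\le(1+\eta)\vol(T_i)$. Consequently $\Phi(P_i)\le\est(k)+\eta$.
\item[(c)] If $k<|V|$ and $\rho(k+1)>C\eps^{-3}\log^3m\cdot\rho(k)$, then $\est(k)\le(1+\eps)\rho(k)$. Moreover, any sets $S_1,\ldots,S_k$ attaining $\rho(k)$ can be renumbered so that
\[
\vol(P_i\triangle S_i)\le\left(\frac{48\rho(k)}{\rho(k+1)}+2\eta\right)\vol(S_i)\qquad\text{for all }i.
\]
\item[(d)] Given $k$ and $v$, the value $\est(k)$ and the index $i$ with $v\in P_i$, if there is one, are found in $O(\log m)$ time. Given $k$ and $i$, the set $T_i$ is listed in $\vol(T_i)\cdot m^{o(1)}$ time.
\end{enumerate}
\end{theorem}

\begin{proof}
Only Lemma~\ref{lem:ed} is randomised, and each call uses fresh randomness after its input is fixed. By Lemma~\ref{lem:size}, the number of calls stays polynomial as long as they succeed. So they all succeed with high probability, and we assume this below.

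Consider the time of one run. By Lemma~\ref{lem:size}, the detector receives $O(m\log m/\zeta)$ operations, which are paid for by Theorem~\ref{thm:smooth}. Listing and decomposing a set $Z$ takes $\vol(Z)m^{o(1)}$ time, and $\vol(Z)$ is the total weight of the seeds it produces. By (T1), a seed $A$ costs $|\mathcal U|\,w_A(A)m^{o(1)}\poly(1/\delta)$. There are $O(\log m)$ runs and $|\mathcal U|=O(\log m/\zeta)$, so Lemma~\ref{lem:size} gives the stated time.

Within a run, the sets $R_A$ are disjoint. Hence (b) follows from (T3), (T4) and $\partial(P_i)\le\partial(T_i)+\vol(P_i\setminus T_i)$. The first two inequalities in (a) follow as well, since a conductance below $1/(2m)$ is zero.

For the last inequality in (a), use $\zeta=1/40$. If $\rho(k)\le\phi/4$, then by Lemma~\ref{lem:capture} the $k$ optimal sets capture $k$ different live seeds at scale $\phi$. All their trackers of capacity $U_\phi$ fire, so $\est(k)\le K\phi/2$. If $\rho(k)=0$, we take the smallest scale, which has $U_\phi\ge m$, and obtain $\est(k)=0$. If $0<4\rho(k)\le1/K$, there is a scale in $[4\rho(k),8\rho(k))$, which gives $\est(k)\le4K\rho(k)$. Otherwise $\est(k)\le1<4K\rho(k)$.

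For (c), use $\zeta=1/\lceil40/\eps\rceil$ and write $\rho=\rho(k)$. For large $C$, the hypothesis gives $2K\rho/\zeta<\rho(k+1)\le1$. If $\rho=0$, then $\est(k)=0$ by (a). Otherwise take the scale $\phi\in[\rho/\zeta,2\rho/\zeta)$. Its live seeds have disjoint clusters of conductance below $K\phi/2<\rho(k+1)$, so there are at most $k$ live seeds. Each $S_i$ has conductance at most $\zeta\phi$ and so captures one of them. It therefore captures exactly one, say $A_i$, and Lemma~\ref{lem:capture} gives
\[
w_{A_i}(S_i\cap R_{A_i})\ge(1-6\zeta)\vol(S_i).
\]
By (T2) with $X=S_i$, every tracker of $A_i$ whose capacity is below $x\triangleq(1-16\zeta)/(2\rho)$ fires. Since $1<x\le m$, some $U\in\mathcal U$ lies in $[x/(1+\zeta),x)$. Hence
\[
\est(k)\le\frac{1+\zeta}{1-16\zeta}\,\rho\le(1+\eps)\rho .
\]
In both cases, the bound on $\vol(P_i\triangle S_i)$ follows from (b) and Lemma~\ref{lem:unique} with $\psi=2\rho$.

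For (d), after each insertion we tabulate, for every $U$, the largest family of capacity at least $U$. A binary search then finds the family for $k$. Each family is stored in a search tree with ranks, and each firing tracker recomputes its $\theta$ when it changes. For each family, a vertex records the trackers in which it has $\hh>1/2+\delta$. At query time there is at most one such tracker by (T4). Comparing $\hh(v)$ with $\theta-\delta$, and the tracker's rank with $k$, gives the label. Listing is done by Lemma~\ref{lem:extract}.
\end{proof}

\begin{remark}[Partitions and spectral gaps]\label{rem:partition}
In~\cite{LS24} the clusters form a partition, and conductance is measured against $\min\{\vol(X),\vol(V\setminus X)\}$. The corresponding optimum $\rho^{\mathrm{part}}(k)$ is at least $\rho(k)$. For $k\ge2$, add all unlabelled vertices to the $P_i$ of largest volume. Its boundary is then at most the sum of the other boundaries, so we obtain a partition of conductance at most $(k-1)(\est(k)+\eta)$ in their sense.

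Also $\rho(k+1)\ge\lambda_{k+1}/2$, where $\lambda_{k+1}$ is the $(k+1)$st smallest eigenvalue of the normalised Laplacian~\cite{LOT14}. So (c) applies whenever $\Upsilon(k)\triangleq\lambda_{k+1}/\rho^{\mathrm{part}}(k)$ exceeds $2C\eps^{-3}\log^3m$. In that case Lemma~\ref{lem:unique}, with $\psi=2\rho^{\mathrm{part}}(k)$, shows that the original sets $P_i$ recover each part of an optimal partition up to an $O(1/\Upsilon(k)+\eta)$ fraction of its volume.
\end{remark}

\begin{thebibliography}{99}
\small
\bibitem{ADK25} D. Agassy, D. Dorfman and H. Kaplan. Expander decomposition for non-uniform vertex measures. arXiv:2510.23913.
\bibitem{AL08} R. Andersen and K. Lang. An algorithm for improving graph partitions. SODA 2008.
\bibitem{BCK23} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. FOCS 2023.
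\bibitem{BCK24} J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva and A. Sidford. Incremental approximate maximum flow on undirected graphs in subpolynomial update time. SODA 2024.
\bibitem{BLS23} J. van den Brand, Y. P. Liu and A. Sidford. Dynamic maxflow via dynamic interior point methods. STOC 2023.
\bibitem{CD09} A. Chambolle and J. Darbon. On total variation minimization and surface evolution using parametric maximum flows. \emph{International Journal of Computer Vision} 84, 2009.
\bibitem{CKLMP24} L. Chen, R. Kyng, Y. P. Liu, S. Meierhans and M. Probst Gutenberg. Almost-linear time algorithms for incremental graphs: cycle detection, SCCs, $s$-$t$ shortest path, and minimum-cost flow. STOC 2024. arXiv:2311.18295.
\bibitem{CKLPPS22} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. FOCS 2022.
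\bibitem{DJPSY94} E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour and M. Yannakakis. The complexity of multiterminal cuts. \emph{SIAM Journal on Computing} 23, 1994.
\bibitem{DGC14} C. Dhanjal, R. Gaudel and S. Cl\'emen\c{c}on. Efficient eigen-updating for spectral graph clustering. \emph{Neurocomputing} 131, 2014.
\bibitem{EKKT26} M. Eini, A. Karaaslanli, V. Kalantzis and P. A. Traganitis. Subspace projection methods for fast spectral embeddings of evolving graphs. arXiv:2603.19439.
\bibitem{GHKMZ26} G. Goranci, M. Henzinger, P. Kiss, A. Momeni and G. Z\"ocklein. Dynamic hierarchical $j$-tree decomposition and its applications. arXiv:2601.09139.
\bibitem{GRST21} G. Goranci, H. R\"acke, T. Saranurak and Z. Tan. The expander hierarchy and its applications to dynamic graph algorithms. SODA 2021.
\bibitem{KKOV07} R. Khandekar, S. Khot, L. Orecchia and N. Vishnoi. On a cut-matching game for the sparsest cut problem. Technical report, UC Berkeley, 2007.
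\bibitem{LS24} S. Laenen and H. Sun. Dynamic spectral clustering with provable approximation guarantee. ICML 2024. arXiv:2406.03152.
\bibitem{LOT14} J. R. Lee, S. Oveis Gharan and L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. \emph{Journal of the ACM} 61, 2014.
\bibitem{MS22} P. Macgregor and H. Sun. A tighter analysis of spectral clustering, and beyond. ICML 2022.
\bibitem{MLV18} L. Martin, A. Loukas and P. Vandergheynst. Fast approximate spectral clustering for dynamic networks. ICML 2018.
\bibitem{OZ14} L. Orecchia and Z. A. Zhu. Flow-based algorithms for local graph clustering. SODA 2014.
\bibitem{OT14} S. Oveis Gharan and L. Trevisan. Partitioning into expanders. SODA 2014.
\bibitem{PSZ17} R. Peng, H. Sun and L. Zanetti. Partitioning well-clustered graphs: spectral clustering works! \emph{SIAM Journal on Computing} 46, 2017.
\bibitem{ROF92} L. Rudin, S. Osher and E. Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D} 60, 1992.
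\bibitem{SW19} T. Saranurak and D. Wang. Expander decomposition and pruning: faster, stronger, and simpler. SODA 2019.
\end{thebibliography}

\appendix

\section{Omitted Details from Section~\ref{sec:smooth}}\label{app:smooth}

\subsection{Proof of Lemma~\ref{lem:levels}}

If an edge $\{u,v\}$ has $h(u)>h(v)$, then $f^*$ sends $U$ units from $u$ to $v$, since otherwise sending more would lower the energy. For every $X$ we have $a(X)-U\partial(X)\le\sum_{v\in X}\deg(v)h(v)$, and by the previous sentence equality holds for $X=L_\theta$. Hence
\[
\gain_\theta(X)\le\sum_{v\in X}\deg(v)(h(v)-\theta)\le\sum_{v\in L_\theta}\deg(v)(h(v)-\theta)=\gain_\theta(L_\theta),
\]
and the second inequality is strict unless $X\supseteq L_\theta$. The same bound gives \eqref{eq:max}, with equality on the set where $h$ is largest. No flow leaves the set where $h$ is smallest, so $h\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

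We may increase $M$ so that $M\ge1/\delta$. If $U\ge M$, then Lemma~\ref{lem:levels} shows that no $L_\theta$ with $\theta\ge0$ has a boundary edge. So $h$ is constant on components, and is the same for all such $U$. We may therefore assume $U\le M$. With $\kappa\ge1$ from Lemma~\ref{lem:solver}, set
\[
p=\lceil\log_2(4M)\rceil,\qquad\mu=\frac{\delta^2}{200p},\qquad q=\frac\mu\kappa,\qquad\xi=\frac{q\mu}{20}.
\]

\paragraph{The potential.}
Let $\sigma(x)=\max\{U-|x|,\mu/10\}$. Define the even convex function $\Gamma$ by $\Gamma(0)=\Gamma'(0)=0$ and $\Gamma''=\mu/\sigma^2$. Then $\Gamma'(x)=\mu/\sigma(x)-\mu/U$ for $0\le x\le U-\mu/10$, and $\Gamma'$ is linear beyond this point. It follows that
\begin{equation}\label{eq:barrier}
\Gamma'(x)\ge\frac{\mu}{\sigma(x)}-\frac\mu U\quad(x\ge0),\qquad
\Gamma'(x)\le\frac{2\mu}{\sigma(x)}\quad(0\le x\le U).
\end{equation}
Orient the edges of $H$ arbitrarily, and add a root $r$ with an arc to every vertex. A flow $f$ on $H$ corresponds to the circulation with value $\out_f(v)$ on the arc $(r,v)$. We give each arc a cost function and a length function:
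\[
\begin{array}{lll}
F_e(x)=\Gamma(x),&\ell_e(x)=\mu/\sigma(x),&\text{for an edge $e$ of $H$};\\[2pt]
F_e(x)=(a(v)-x)^2/(2\deg(v)),&\ell_e(x)=1,&\text{for }e=(r,v).
\end{array}
\]
The potential is $F(f)=\sum_eF_e(f_e)\ge0$. We do not impose $|f_e|\le U$.

On both kinds of arc, $0\le F_e''\le\ell_e^2/\mu$. Suppose that $\ell_e(\bar x)|x-\bar x|\le2\xi$. On an edge of $H$ this gives $|x-\bar x|\le\sigma(\bar x)/10$, and $\sigma$ is $1$-Lipschitz. So on every arc
\begin{equation}\label{eq:stable}
\frac12\le\frac{\ell_e(x)}{\ell_e(\bar x)}\le2,\qquad
|F_e'(x)-F_e'(\bar x)|\le\frac{4\ell_e(\bar x)^2}{\mu}|x-\bar x|\le\frac q2\,\ell_e(\bar x).
\end{equation}

\paragraph{The algorithm.}
We run the solver with $g_e=F'_e(\bar f_e)$ and $\ell_e=\ell_e(\bar f_e)$, starting from $2M+1$ isolated vertices. After an operation, we insert any new arcs and correct the gradients of the at most two affected root arcs. We then call $\mathsf{Step}$ repeatedly, updating the reported arcs, until it certifies. The output is $\hh(v)\triangleq-g_{(r,v)}$.

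Along the segment from $f$ to $f+\Delta$, each arc stays within $2\xi/\ell_e$ of $\bar f_e$. By \eqref{eq:stable}, a step therefore changes the potential by at most
\begin{equation}\label{eq:descent}
\langle g,\Delta\rangle+\frac q2\sum_e\ell_e|\Delta_e|\le-\frac{q\xi}2 .
\end{equation}

\paragraph{Accuracy.}
Suppose the solver certifies. Give each arc the cost $g_e+\mu\ell_e$ forwards and $-g_e+\mu\ell_e$ backwards. There is no negative cycle, so shortest paths give a function $\pi$ with $\pi(r)=0$ and $|g_e-(\pi(u)-\pi(v))|\le\mu\ell_e$ on every arc $e=(u,v)$. On root arcs, this and \eqref{eq:stable} give
\begin{equation}\label{eq:root}
|\hh(v)-\pi(v)|\le\mu,\qquad|h_f(v)-\pi(v)|\le2\mu .
\end{equation}
On an edge of $H$, the true gradient differs from $\pi(u)-\pi(v)$ by at most $3\mu\,\ell_e(f_e)\le\ell_e(f_e)/2$. Write $f_{uv}$ for the flow along the edge from $u$ to $v$. As $\Gamma'$ is odd, in either direction we have
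\begin{equation}\label{eq:edge}
\pi(u)-\pi(v)\le\Gamma'(f_{uv})+\frac{\mu}{2\sigma(f_{uv})}.
\end{equation}
Let $y=\pi-h$. We shall show that $\|y\|_\infty\le\delta/2$.

\begin{claim}\label{cl:edge}
Every edge $\{u,v\}$ with $y(u)>y(v)$ satisfies $(f^*_{uv}-f_{uv})(y(u)-y(v))\le3\mu$.
\end{claim}
\begin{proof}
Put $x=f_{uv}$ and $z=\pi(u)-\pi(v)$. If $x\le0$, then \eqref{eq:barrier} and \eqref{eq:edge} give
\begin{equation}\label{eq:neg}
z\le\frac\mu U-\frac{\mu}{2\sigma(x)}.
\end{equation}

\emph{Case 1: $h(u)<h(v)$.} Then $f^*_{uv}=-U$, and $z>h(u)-h(v)\ge-2$. If $x<-U$, then \eqref{eq:neg} would give $z\le1-5$. So $x\ge-U$, and the product is at most zero.

\emph{Case 2: $h(u)\ge h(v)$.} Then $z\ge y(u)-y(v)>0$. If $x\ge U$, the product is at most zero. Otherwise it is at most $(U-x)z$. For $0\le x<U$, we have $U-x\le\sigma(x)$, and $z\le5\mu/(2\sigma(x))$ by \eqref{eq:barrier} and \eqref{eq:edge}. For $x<0$, inequality \eqref{eq:neg} and $z>0$ give $\sigma(x)>U/2$. Hence $U-x\le3U/2$, while $z\le\mu/U$. In both situations the product is at most $3\mu$.
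\end{proof}

Let $W_t=\{v:y(v)>t\}$ for $t\ge\delta/4$. By \eqref{eq:root}, $h_f-h\ge\delta/8$ on $W_t$. Summing over the edges from $u\in W_t$ to $v\notin W_t$, Claim~\ref{cl:edge} gives
\[
\frac\delta8\vol(W_t)\le\sum_{u\in W_t}\deg(u)(h_f(u)-h(u))=\sum_{uv}(f^*_{uv}-f_{uv})\le\sum_{uv}\frac{3\mu}{y(u)-y(v)} .
\]
Integrate over $t\in[t_0,t_0+\tau]$, where $t_0\ge\delta/4$ and $\tau=\delta/(4p)$. An edge contributes only if it has an endpoint in $W_{t_0}$, and then only for a set of $t$ of measure at most $y(u)-y(v)$. Therefore
\[
\vol(W_{t_0+\tau})\le\frac{24\mu}{\tau\delta}\vol(W_{t_0})\le\frac12\vol(W_{t_0}).
\]
Applying this $p$ times from $t_0=\delta/4$ gives $\vol(W_{\delta/2})\le2M\cdot2^{-p}<1$. So $y\le\delta/2$.

For the sets $\{y<-t\}$, the sum of $\deg\cdot(h-h_f)$ equals the sum of $f^*_{uv}-f_{uv}$ over the edges \emph{entering} the set. These edges again have $y(u)>y(v)$, so the same argument gives $y\ge-\delta/2$. By \eqref{eq:root}, we conclude that $\|\hh-h\|_\infty\le\delta$ and $\|h_f\|_\infty\le3$.

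\paragraph{Running time.}
The potential starts at zero. Inserting an edge does not increase it, because $\Gamma(0)=0$ and degrees only grow. A unit change of mass at $v$ increases it by at most $|h_f(v)|+1/2\le4$. By \eqref{eq:descent}, there are at most $8M/(q\xi)=160M\kappa^2/\mu^3$ steps that change $f$. All lengths lie in $[\mu/U,10]$, and $F\le4M$ keeps flows and gradients polynomially bounded. Lemma~\ref{lem:solver} now gives the stated time. \qed

\subsection{Proof of Lemma~\ref{lem:extract}}

If the smoothing does not fire, then $\max h\le b+2\zeta$, and we apply \eqref{eq:max}.

Suppose it fires. For $0\le j\le J$, let $Q_j=\{\hh>b+(2j+1)\delta\}$. Then $Q_J\ne\emptyset$, $Q_0\subseteq L_b$, and $Q_{j+1}\subseteq L_{b+(2j+2)\delta}\subseteq Q_j$ for $j<J$. Since $(1+\eta)^J\ge2m$, some $j<J$ satisfies $\vol(Q_j)\le(1+\eta)\vol(Q_{j+1})$. Take $\theta=b+(2j+2)\delta$, so that $P=Q_j$. Keeping the vertices in a search tree ordered by $\hh$, with sums of degrees, lets us find $j$ and list $P$.

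By Lemma~\ref{lem:levels}, $T$ is the smallest maximiser of $\gain_\theta$ among the subsets of $P$. To compute it, contract the complement of $P$ to a sink and give each edge capacity $U$. Join each $v\in P$ to the source if $a(v)-\theta\deg(v)$ is positive, and to the sink otherwise, with capacity $|a(v)-\theta\deg(v)|$. The smallest source side of a minimum cut is $T$. The network has $O(\vol(T))$ edges, and multiplying by $2/\delta$ makes its capacities polynomially bounded integers. So one exact maximum flow suffices. \qed

\subsection{Proof of Lemma~\ref{lem:tracker}}

(T1) Put $w=w_A(A)$. Initially $H$ has at most $w$ edges, and the zero flow has energy $w/2$. We bound each change in the minimum energy by keeping the previous optimal flow. Removing a unit of mass raises the energy by at most $1/2$, because $h\ge0$; this happens at most $w$ times. An active vertex $v$ has $h(v)>1/4$, so inserting an edge at $v$ lowers the energy by at least
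\[
\frac{h(v)^2}{2}\cdot\frac{\deg_H(v)}{\deg_H(v)+1}\ge\frac1{64}.
\]
Hence at most $64w$ further edges are ever inserted, and Theorem~\ref{thm:smooth} applies with $M=67w$.

It remains to find the missing edges. Each vertex keeps a list of the trackers in which it is active. A new edge of $G$ is passed only to the trackers listed at its endpoints, and each of them inserts it. For vertices that become active later, the tracker keeps a pointer into the vertex's chronological adjacency list in $G$. The pointer moves past an edge only once that edge is in $H$. All this costs $O(\log m)$ per edge of $H$ and per change of $\hh$.

(T2) Apply Lemma~\ref{lem:extract} to $X\cap V(H)$. Its boundary and volume in $H$ are at most those of $X$ in any graph containing $H$.

(T3) Every vertex of $L_{1/2}$ is active. So every subset of $L_{1/2}$ has the same boundary and volume in $H$ as in $G$. Since $\gain_\theta(T)>0$, $\theta\ge1/2$ and $a\le\deg$, we get $U\partial(T)<\vol(T)/2$. The volume bound comes from Lemma~\ref{lem:extract}.

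(T4) Let $a,a'$ be the two masses, so that $a+a'\le\deg_G$. Let $L,L'$ be the two sets $L_{1/2}$, and suppose $I=L\cap L'\ne\emptyset$. By Lemma~\ref{lem:levels}, removing $I$ strictly lowers the gain of each set. As in (T3), we may evaluate these gains in $G$, so
\[
a(I)-\tfrac12\vol(I)>U\big(\partial(L)-\partial(L\setminus L')\big),\qquad
a'(I)-\tfrac12\vol(I)>U\big(\partial(L')-\partial(L'\setminus L)\big).
\]
The left-hand sides sum to at most zero. The right-hand sides sum to at least zero, because the cut function is posimodular. This is a contradiction. \qed

\section{Omitted Details from Section~\ref{sec:alg}}\label{app:alg}

\subsection{Proof of Lemma~\ref{lem:capture}}

A vertex loses charge only when it receives a new owner. If $v$ has no owner, it has one unit for each of its edges. If its owner $A$ is dead, it received $w_A(v)$ units when $A$ died, and one unit for each edge gained since $A$ was created. In both cases $c(v)\ge\deg(v)$.

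Now let the owner $A$ of $v$ be live. Consider an edge $\{u,v\}$ of $G_A$ with $u\in A\setminus R_A$. The call to $\mathsf{Carve}$ that took $u$ from $A$ did not contain $v$, so it gave $v$ a charge of $1/\phi$ for this edge. Hence, for $Y=X\cap R_A$,
\begin{equation}\label{eq:charge}
c(Y)\ge\vol(Y)-w_A(Y)+e_{G_A}(Y,A\setminus R_A)/\phi .
\end{equation}
If $X$ captures $A$, we use only the consequence $\vol(Y)\le c(Y)+w_A(Y)$. If it does not, then Lemma~\ref{lem:ed} gives
\[
\phi\,w_A(Y)\le e_{G_A}(Y,R_A\setminus X)+e_{G_A}(Y,A\setminus R_A),
\]
and \eqref{eq:charge} yields $\vol(Y)\le c(Y)+e_{G_A}(Y,R_A\setminus X)/\phi$. The edges counted here leave $X$, and they are different for different $A$. Summing over all of $X$,
\[
\vol(X)\le c(X)+\frac{\partial(X)}\phi+\sum_{A\text{ captured by }X}w_A(X\cap R_A).
\]
When $\mathsf{Update}$ returns, all charge is loaded and the detector does not fire. So $c(X)\le2\partial(X)/\phi+3\zeta\vol(X)$ by Lemma~\ref{lem:extract}, which proves the inequality. The last statement holds because $3\zeta+3/4<1$. \qed

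\subsection{Proof of Lemma~\ref{lem:size}}

Stop the algorithm after any iteration of its loop. Let $N=\sum_Aw_A(A)$, and let $D\le N$ be the total charge created by killing seeds.

\paragraph{Counting charge.}
Measure each carved set $Z$ in the graph at the time it is carved, so that $N=\sum_Z\vol(Z)$. The set $Z$ is a level set of the detector at a height of at least $\zeta$. By Lemma~\ref{lem:levels}, carving it removes at least $2\partial(Z)/\phi+\zeta\vol(Z)$ units of charge. The total charge created is at most $2m+D+\sum_Z\partial(Z)/\phi$. Therefore
\begin{equation}\label{eq:budget}
\sum_Z\frac{\partial(Z)}\phi+\zeta N\le2m+D .
\end{equation}
In particular, the total charge created is at most $4m+2N$, and it remains to bound $N$. We may assume $N\ge4m/\zeta$. Then \eqref{eq:budget} gives $D\ge\zeta N/2$ and $\sum_Z\partial(Z)\le\phi N$. With Lemma~\ref{lem:ed}, the latter implies
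\begin{equation}\label{eq:birth}
\sum_A\partial_{G_A}(A)\le\phi N+\beta\phi N\le2\beta\phi N .
\end{equation}

\paragraph{Classes.}
Order the seeds by creation. A \emph{pair} $(A,v)$ consists of a seed $A$ and a vertex $v\in A$, and has weight $w_A(v)$. Its \emph{future} is the sequence of later seeds containing $v$, padded with blanks. For $i\ge0$, let $X_i(A,v)$ be the set of $u\in A$ such that the futures of $(A,u)$ and $(A,v)$ agree in their first $i$ entries. These sets partition $A$ into \emph{$i$-classes}. Call an $i$-class $X$ of $A$ \emph{leaky} if $U_\phi\,\partial_{G_A}(X)>w_A(X)/8$.

\begin{claim}\label{cl:leaky}
For each $i<\Lambda$, the leaky $i$-classes of all seeds have total weight at most $\zeta N/4$.
\end{claim}
\begin{proof}
The sum of $\partial_{G_A}(X)$ over all seeds $A$ and their $i$-classes $X$ counts the triples $(A,u,e)$ in which $u\in A$, $e=\{u,u'\}$ is an edge of $G_A$, and $u'\notin X_i(A,u)$. For such a triple, let $B$ be the first seed, from $A$ onwards, that contains exactly one of $u$ and $u'$. It exists because $u'\notin X_i(A,u)$. Since edges are never deleted, $e$ is an edge of $G_B$, and it leaves $B$.

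Either $B=A$, or $A$ is among the last $i$ seeds before $B$ that contain $u$; otherwise the two futures would agree in their first $i$ entries. So each choice of $(B,e)$ arises from at most $2i+1\le2\Lambda$ triples. By \eqref{eq:birth}, the sum is at most $4\Lambda\beta\phi N$. The leaky classes therefore weigh at most $32U_\phi\Lambda\beta\phi N=32\Lambda\beta N/K\le\zeta N/4$.
\end{proof}

If the future of $(A,v)$ begins with a seed $B$, call $(B,v)$ its \emph{successor}. Different pairs have different successors. Call $(A,v)$ \emph{released} if $A$ was killed while it owned $v$. The released pairs have total weight $D$.

\begin{claim}\label{cl:shrink}
Let $(B,v)$ be the successor of $(A,v)$, and put $X'=X_{i+1}(A,v)$ and $X=X_i(B,v)$. Then $w_A(X')\le w_B(X)$. If $(A,v)$ is released and $X$ is not leaky, then $w_A(X')\le\frac34w_B(X)$.
\end{claim}
\begin{proof}
By definition $X'\subseteq X$, and degrees only grow. This gives the first statement.

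If $(A,v)$ is released, then $A$ was killed before $B$ was created. Every vertex of $X'$ has $B$ as its next seed, so $A$ still owned all of $X'$ when it was killed. At that moment its tracker of capacity $U_\phi$ did not fire. Applying (T2) to $X$ in the later graph $G_B$ gives
\[
w_A(X')\le U_\phi\,\partial_{G_B}(X)+(\tfrac12+2\zeta)w_B(X)\le(\tfrac18+\tfrac58)w_B(X).\qedhere
\]
\end{proof}

\paragraph{The entropy argument.}
Define
\[
\mathcal H_i\triangleq\sum_{(A,v)}w_A(v)\ln w_A\big(X_i(A,v)\big).
\]
Every class has weight between $1$ and $2m$, so $0\le\mathcal H_i\le N\ln(2m)$. Fix $i<\Lambda$. We compare the term of each pair in $\mathcal H_{i+1}$ with the term of its successor in $\mathcal H_i$.

Each vertex lies in at most one pair without a successor. Such pairs have total weight at most $2m$, and contribute at most $2m\ln(2m)$. For any other pair $(A,v)$, Claim~\ref{cl:shrink} and $w_A(v)\le w_B(v)$ show that its term is at most that of its successor. If the pair is released and its successor's $i$-class is not leaky, the term is smaller by at least $w_A(v)\ln(4/3)\ge w_A(v)/4$. By Claim~\ref{cl:leaky}, pairs of this last kind have total weight at least
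\[
D-2m-\zeta N/4\ge\zeta N/4-2m .
\]
Consequently,
\[
\mathcal H_{i+1}\le\mathcal H_i+2m\ln(2m)+\frac m2-\frac{\zeta N}{16}\le\mathcal H_i+3m\ln(2m)-\frac{\zeta N}{16}.
\]
Summing over $i<\Lambda$, and using $\mathcal H_0\le N\ln(2m)\le\Lambda\zeta N/32$, we obtain
\[
0\le\mathcal H_\Lambda\le\Lambda\left(3m\ln(2m)-\frac{\zeta N}{32}\right).
\]
Hence $N\le96\,m\ln(2m)/\zeta$. \qed

\subsection{Proof of Lemma~\ref{lem:unique}}

Fix $S=S_j$, and define
\[
I=\{i:\vol(T_i\cap S)>\vol(T_i)/2\},\qquad I'=\{i\notin I:\Phi(T_i\setminus S)\ge\lambda\}.
\]
Let $e_i=e(T_i\cap S,T_i\setminus S)$, so that $\sum_ie_i\le\partial(S)\le\psi\vol(S)$. For $i\in I'$ we have
\[
\lambda\vol(T_i)/2\le\partial(T_i\setminus S)\le\psi\vol(T_i)+e_i,
\]
and so $\vol(T_i)\le4e_i/\lambda$. Thus $\sum_{i\in I'}\vol(T_i)\le4(\psi/\lambda)\vol(S)\le\vol(S)$. Also $\sum_{i\in I}\vol(T_i)\le2\vol(S)$. It follows that $S'=S\setminus\bigcup_{i\in I\cup I'}T_i$ satisfies $\partial(S')\le4\psi\vol(S)$.

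Consider the sets $T_i$ for $i\in I\cup I'$, and $T_i\setminus S$ for all other $i$. These are $k$ disjoint nonempty sets of conductance below $\lambda=\rho(k+1)$, and they avoid $S'$. So $S'$ is empty or has conductance at least $\lambda$. In both cases $\vol(S')\le4(\psi/\lambda)\vol(S)$, and therefore
\begin{equation}\label{eq:cover}
\vol\Big(S\setminus\bigcup_{i\in I}T_i\Big)\le8(\psi/\lambda)\vol(S)\le\vol(S)/2 .
\end{equation}

In particular $I\ne\emptyset$. The sets $I$ belonging to $S_1,\ldots,S_k$ are disjoint, so each is a singleton, and we renumber so that the one for $S_j$ is $\{j\}$. Then $\vol(T_j)\le2\vol(S_j)$ and $\vol(S_j\setminus T_j)\le8(\psi/\lambda)\vol(S_j)$.

Exchanging the two families in \eqref{eq:cover}, a single set $S_{j'}$ covers all but an $8\psi/\lambda\le1/2$ fraction of $T_j$. Since $S_j$ contains more than half of $T_j$, we have $j'=j$. Hence $\vol(T_j\setminus S_j)\le16(\psi/\lambda)\vol(S_j)$, and adding the two bounds proves the lemma. \qed

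\end{document}
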